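# Learning to Take Actions: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give simpler proofs of the two theorems of Khardon (1999) on supervised learning of action strategies. The first theorem states that Occam algorithms learn to act in stochastic, partially observable worlds. We prove it, with the same sample size, by letting teacher and learner face the same random choices. The second states that finding a hierarchical rule-based strategy consistent with unannotated examples is NP-complete. We prove it by a new reduction whose subroutine is one fixed rule and whose analysis inspects one rule of the strategy for each constraint.

**Keywords:** learning to act, Occam algorithms, decision lists, hierarchical learning, set splitting

## 1. Introduction

We revisit the model of Khardon (1999), in which a learner watches a teacher solve random problems and must then solve new ones about as often as the teacher does. That paper has two theorems. Its basic result (Theorem 3.1 there) says that it suffices to find a strategy, in a class of bounded size, that agrees with the observed runs. Its hardness result (Theorem 6.4 there) says that finding such a strategy is NP-hard for very simple lists of rules, once they may call a subroutine and the calls are not marked in the examples. We prove both at full strength, using no result of that paper.

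The difficulty in the first theorem is that each strategy induces its own distribution on runs. The original proof compares two such distributions and transfers probability from one to the other. We instead draw the responses of the world in advance, as a trajectory tree (Kearns, Mansour, & Ng, 1999). There is then one distribution, and a bad strategy is exposed whenever it fails on a tree where the teacher succeeds.

The original proof of the second theorem reduces from 3SAT. It uses two variables for each variable of the formula, a subroutine that grows with the formula, and three types of runs. Most of the work goes into showing, rule after rule, that every consistent list has a prescribed shape. We reduce from set splitting, with one variable for each element, the subroutine $\mathtt{True}\to A$, and two types of runs. The shape of the list never has to be determined. Showing the elements of a set one at a time forces some element to call the subroutine, and showing them all at once forces some element not to.

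The two simplifications differ in size. The original proof of the first theorem is already short, and our gain there is modest and comes from a known device. For the second theorem we replace both the construction and its analysis, and we know of no earlier proof other than the original.

Sections 2 and 3 give the model and the result on Occam algorithms. Sections 4 and 5 describe rule-based strategies and prove the hardness result. Sections 6 and 7 discuss earlier work and conclude.

## 2. The model

The definitions in this section are those of Khardon (1999).

### 2.1. Acting

The *world* is a partially observable Markov decision process with finitely many actions. An initial state and a goal are drawn from a distribution $D$. At each step the agent sees a *measurement* of the state, which is a vector in $\{0,1,*\}^n$, and chooses an action. The next state is drawn from a distribution determined by the current state and that action. A *goal* is a condition on measurements.

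*Definition 2.1* (*strategy, run*). A *strategy* chooses each action deterministically from the goal and the measurements seen so far; in particular, it may keep an internal state. A *run* records the goal and the alternating sequence of measurements and actions. It ends when the goal holds, in which case it is *successful*, or otherwise after $N$ actions.

*Definition 2.2* (*quality*). The *quality* $Q(s)$ of a strategy $s$ is the probability that its run is successful.

### 2.2. Learning

The examples are independent runs of a teacher $t$.

*Definition 2.3* (*consistency*). A strategy is *consistent* with a run if at every step, given the preceding part of the run, it chooses the recorded action.

Given $0<\epsilon,\delta<1$, a *learn to act* algorithm must output, in polynomial time and with probability at least $1-\delta$, a strategy $h$ with $Q(h)\ge Q(t)-\epsilon$.

## 3. Learning action strategies

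Two strategies that meet the same luck can have different outcomes only by choosing different actions. The proof makes this observation precise.

**Theorem 3.1** (Khardon, 1999). *Let $H$ be a finite class of strategies. Suppose that the algorithm $L$, given any runs of any $t\in H$, returns some $h\in H$ consistent with all of them. Then for every world, every $D$ and every $t\in H$, the output of $L$ on $m\ge\frac1\epsilon\ln\frac{|H|}{\delta}$ independent runs of $t$ satisfies $Q(h)\ge Q(t)-\epsilon$ with probability at least $1-\delta$.*

**Proof:** Draw a tree of states. The root holds an initial state and a goal drawn from $D$. Each node of depth less than $N$ has one child for each action, drawn afresh from the corresponding transition distribution. A strategy walks down this tree by following the actions it chooses. It chooses each action without seeing the draws below the current node, so its walk is distributed as its run in the world.

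Fix $s\in H$ with $Q(s)<Q(t)-\epsilon$, and let $s$ and $t$ walk down the same tree. With probability at least $Q(t)-Q(s)>\epsilon$, the teacher succeeds and $s$ fails. The two walks have the same start and the same stopping rule, so in this event they fork. At the fork $s$ has seen the teacher's history and chooses a different action. Thus $s$ is inconsistent with the teacher's run.

It follows that $s$ is consistent with all $m$ examples with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}\le\delta/|H|$. Summing over all such $s$ completes the proof. □

The tree appears only in the analysis. As in the original, the running time is that of $L$, so $L$ is a learn to act algorithm when it runs in polynomial time and $\ln|H|$ is polynomially bounded.

The proof is unchanged if transitions depend on the whole history. It also allows a teacher outside $H$ that tosses coins or sees the hidden state. In that case $H$ may contain no consistent strategy, but the guarantee holds for every one it does contain.

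## 4. Representation of strategies

A *1-PPRS* (priority production rule system) is an ordered list of rules $c\to o$. Each condition $c$ is $\mathtt{True}$ or a single literal, which tests one variable of the measurement or of the goal. On a measurement $v$, the value $P(v)$ of a list $P$ is the right-hand side of the first rule whose condition holds. If no condition holds, the list chooses nothing. These lists are the many-valued form of the 1-decision lists of Rivest (1987).

All runs constructed below have the same goal, so tests of the goal are constant and we omit the goal from the notation. For a set $C$ of variables, let $1_C$ be the measurement in which the variables of $C$ are 1 and all others are 0. We write $1_x$ for $1_{\{x\}}$ and $\mathbf 0$ for $1_\emptyset$. We need one fact about lists.

**Lemma 4.1.** *Let $|C|\ge2$, and let $P$ be a 1-PPRS that has values on $1_C$ and $\mathbf 0$. Then $P(1_x)\in\{P(1_C),P(\mathbf 0)\}$ for some $x\in C$.*

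**Proof:** Let $U=\{1_x: x\in C\}$ and $V=\{1_C,\mathbf 0\}$. A variable in $C$ takes both values 0 and 1 on each of $U$ and $V$, and any other variable is 0 throughout. Hence a condition holds somewhere in $U$ if and only if it holds somewhere in $V$. The first rule whose condition holds somewhere in $U\cup V$ therefore gives the value of $P$ on a member of each. □

## 5. Hierarchical strategies

Let there be two actions, $A$ and $B$. A *subroutine* $S$ is a 1-PPRS over these actions, together with a goal of its own. A *hierarchical strategy* is a 1-PPRS $P$ with right-hand sides in $\{A,B,S\}$. If $P$ is in control at $v$ and $P(v)=S$, then the subroutine chooses the action at $v$ and keeps control until its goal holds. Runs record the actions but not who chose them.

**H-PRS**

*Input:* A subroutine $S$ and a set $E$ of runs.

*Question:* Is some hierarchical strategy consistent with every run in $E$?

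We reduce from SET SPLITTING. Its input is a family $\mathcal F$ of subsets of a finite set $X$, each of size two or three. The question is whether some $T\subseteq X$ *splits* $\mathcal F$, meaning that every $C\in\mathcal F$ has an element in $T$ and an element outside $T$. This problem is NP-complete (Lovász, 1973; Garey & Johnson, 1979, problem SP4).

**Theorem 5.1.** *H-PRS is NP-complete, even when the subroutine is the single rule $\mathtt{True}\to A$.*

**Proof:** A rule that repeats an earlier condition is never used. We can therefore guess a list with linearly many rules and simulate it on $E$, so the problem is in NP.

Given $(X,\mathcal F)$, take as variables the elements of $X$ and one further variable $q$. The goal of every run, and of the subroutine $S=(\mathtt{True}\to A)$, is $q=1$. For each $C=\{x_1,\dots,x_r\}\in\mathcal F$, put two runs in $E$:

$$
\begin{aligned}
R_C&:\quad 1_C,\ A,\ \mathbf 0,\ B,\ 1_q\\
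R'_C&:\quad 1_{x_1},\ A,\ \dots,\ 1_{x_r},\ A,\ \mathbf 0,\ A,\ 1_q .
\end{aligned}
$$

This takes polynomial time. In either run, once $S$ is called it plays $A$ to the end.

Suppose that $T$ splits $\mathcal F$. Let $P$ consist of the following rules, in this order:

$$
x\to A\ \ (x\in X\setminus T);\qquad x\to S\ \ (x\in T);\qquad \mathtt{True}\to B .
$$

Since $C$ has an element outside $T$, we have $P(1_C)=A$. Also $P(\mathbf 0)=B$, so $P$ is consistent with $R_C$. In $R'_C$ the list plays $A$ until it meets an element of $T$, which it does before reaching $\mathbf 0$. From there $S$ plays $A$ to the end, so $P$ is consistent with $R'_C$.

Conversely, suppose that $P$ is consistent with $E$. Let $T=\{x\in X: P(1_x)=S\}$, and fix $C\in\mathcal F$. The last action of $R_C$ is $B$, so $S$ is never called in that run. Hence

$$
P(1_C)=A\qquad\text{and}\qquad P(\mathbf 0)=B .
$$

By Lemma 4.1, some element of $C$ is outside $T$. In $R'_C$ the action at $\mathbf 0$ is $A$ although $P(\mathbf 0)=B$, so $S$ was called at an earlier step. Thus some element of $C$ is in $T$, and $T$ splits $\mathcal F$. □

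The runs above have at most four actions. Those in the original reduction have two, although its theorem does not require this. The Appendix obtains that bound as well.

## 6. Related work

### 6.1. Computational learning theory

The union bound that ends the proof of Theorem 3.1 is the Occam argument of Blumer et al. (1987). Tadepalli and Natarajan (1996) applied it to problem solving in deterministic worlds, and Khardon (1999) to stochastic ones.

Reductions from coloring problems to consistency problems go back to Pitt and Valiant (1988). The closest to ours is that of Blum and Rivest (1992), who reduce set splitting to training a three-node neural network. They use the same points $\mathbf 0$, $1_x$ and $1_C$, and the fact that no hyperplane separates the sets $U$ and $V$. Lemma 4.1 is the counterpart of that fact for lists. The idea of forbidding a subroutine call by following it with an action the subroutine would not take is from Khardon's reduction. What we add is the run $R'_C$, in which the unknown time of the call expresses that $C$ meets $T$, and its pairing with $R_C$.

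Wareham (2022) proves other hardness results for learning from demonstrations. They concern policies of bounded size without subroutines.

### 6.2. Reinforcement learning and imitation

Kearns, Mansour, and Ng (1999) introduced trajectory trees in order to evaluate many strategies on the same simulated experience. Ng and Jordan (2000) fix the random numbers of a simulator for the same purpose. Our use of the tree is an instance of the standard coupling argument, and we do not claim the technique as new. Couplings through shared noise also appear in recent analyses of imitation, for example that of Cao and Xie (2026).

Rajaraman et al. (2020) analyze consistent imitation of a deterministic teacher in tabular worlds. Foster, Block, and Misra (2024) obtain bounds independent of the horizon for general classes, through likelihood estimation and the Hellinger distance between distributions on runs. Their results cover randomized learners and general rewards. Those tools are not needed for Theorem 3.1.

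## 7. Conclusions

Each theorem comes down to locating a first occurrence. For learning, it is the first node at which two walks in the same tree part. For hardness, it is the first rule that applies to one of the points $\mathbf 0$, $1_C$ and $1_x$ with $x\in C$. The second proof also shows that the hardness of hierarchical consistency does not depend on the complexity of the subroutine. It is already present when the subroutine repeats one action and the time of the call is not recorded.

## Appendix

### A. Runs with two actions

**Proposition A.1.** *Theorem 5.1 remains true when every run has exactly two actions.*

**Proof:** Add a copy $x'$ of each variable $x\in X$, and let $C'=\{x':x\in C\}$. Keep $S$ and the goals, and use the runs

1. $1_C,\ A,\ 1_{C'},\ B,\ 1_q$, for $C\in\mathcal F$;
2. $1_x,\ A,\ 1_{x'},\ A,\ 1_q$, for $x\in X$;
3. $\mathbf 0,\ B,\ \mathbf 0,\ B,\ 1_q$.

If $T$ splits $\mathcal F$, take the following list, where $x$ ranges over $X$:

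$$
x\to A\ (x\notin T);\quad x\to S\ (x\in T);\quad x'\to B\ (x\in T);\quad x'\to A\ (x\notin T);\quad \mathtt{True}\to B .
$$

It is consistent with the runs of type 1 because each $C$ has elements outside and inside $T$. In a run of type 2, both actions $A$ are chosen by $S$ if $x\in T$, and by the list otherwise. The last rule accounts for the run of type 3.

Conversely, let $P$ be consistent, let $T=\{x\in X:P(1_x)=S\}$, and fix $C\in\mathcal F$. The runs of types 1 and 3 end with $B$, so they contain no call. Hence $P(1_C)=A$ and $P(1_{C'})=P(\mathbf 0)=B$. Lemma 4.1 applied to $C$ gives an element of $C$ outside $T$. Applied to $C'$, it gives $x\in C$ with $P(1_{x'})=B$. The run of type 2 for this $x$ has the action $A$ at $1_{x'}$, so $S$ was called at $1_x$, and $x\in T$. □
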